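# Separation, comparison and duality for folded Wasserstein distances of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance $d$ on the extreme points of a compact convex set $C$ generates Borsoni's folded Wasserstein pseudo-distances $D_p$ on $C$. His main theorem shows that they metrize $C$ when $C$ is stable and the affine $d$-Lipschitz functions separate points. We remove the stability assumption and determine how far the separation assumption is needed for a given $p>1$. It is necessary when $C$ is finite-dimensional or its extreme boundary is geodesic, as a consequence of sharp bounds of $D_p^p$ by $D_1$. In the geodesic case we also obtain a Hamilton–Jacobi dual formula, a bi-Hölder comparison between any two orders, and a criterion for $D_p$ to extend $d$. In general the assumption is not necessary: the orders for which $D_p$ is a distance can form any half-line. It remains necessary up to a logarithmic-type factor, which we characterize exactly by a Dini condition.

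**Keywords.** convex roof, metric envelope, Choquet theory, Wasserstein distance, Hamilton–Jacobi duality, quantum optimal transport

**MSC.** 46A55, 49Q22, 52A07, 81P16

## Introduction

Optimal transport propagates a distance $d$ from the extreme points of a compact convex set $C$ to the whole set. One represents two points of $C$ by probability measures on $\operatorname{Ext}C$, computes their Wasserstein-$p$ distance, and minimizes over the representations. The result $d_{*p}$ can violate the triangle inequality. The largest pseudo-distance below it is the *folded Wasserstein* pseudo-distance $D_p$ of Borsoni [3]. On density matrices, $d_{*p}$ is the cost of Beatty and Stilck França [2], and Miller [8] proved that $d_{*2}=D_2$ for the Frobenius distance.

The main theorem of [3] (Theorem 1.7 there) concerns a compact *stable* convex set and a continuous $d$, under the hypothesis

> **(S)** the continuous affine functions on $C$ that are $d$-Lipschitz on $\operatorname{Ext}C$ separate the points of $C$.

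It states that each $D_p$ is then a distance inducing the topology of $C$. This distance is geodesic if $p=1$ or if $d$ is geodesic. It is at most $d$ on extreme points, with equality when $d$ comes from a norm.

According to its introduction, the December 2026 revision [4] adds a seminorm property and a Kantorovich–Rubinstein formula for $D_1$, and a sharp separation condition. That formula makes (S) necessary for $D_1$ to be a distance. Since $D_p\ge D_1$, it does not settle the matter for a given $p>1$. This requires a reverse inequality, and the proof of [3, Proposition 2.4] leaves open whether the classical one, $W_q\le \operatorname{diam}^{1-p/q}W_p^{p/q}$ for $p\le q$, passes to the metric envelope.

In this work we answer both questions, and strengthen the main theorem of [3] as follows.

- Stability can be replaced by closedness of $\operatorname{Ext}C$. In finite dimension, neither closedness nor continuity of $d$ is needed. This covers the set of quantum channels, which is left aside in [3].
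- When $d$ is geodesic, the reverse inequality holds with an extra factor $4$, and fails without an extra factor. We find the best constant in the comparison with $D_1$. In finite dimension we find the best order of growth of the constant with the dimension. In both cases, (S) is necessary and sufficient for each single $p$.
- In general (S) is not necessary, even for stable sets. If $D_p$ is a distance, then the affine functions with modulus of continuity $t\log^\alpha(1/t)$ separate points for every $\alpha>1-1/p$, and this can fail for $\alpha=1-1/p$.
- When $d$ is geodesic, $D_p^p$ is jointly convex and has a dynamical dual formula. Convexity also characterizes when $D_p$ extends $d$.

The main tool is Lemma 2.1, in which a small mass is set aside and reused many times. For $p=1$ it amounts to the translation invariance of convex metrics, due to Capraro and Fritz [6]; see also Rieffel [14]. The formulas for $D_1$ are those of [4, Theorem 3.10], and we reprove them only to have them under our hypotheses.

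Duality with Hamilton–Jacobi subsolutions is classical for Wasserstein distances [11, 16], and has discrete and noncommutative versions [7, 17]. Here the subsolutions must be affine, a property that the Hopf–Lax formula does not preserve. We construct them by inserting intermediate potentials, in the spirit of Miller's interpolation lemma [8, Lemma 2.3].

**Structure of the article.** Section 1 contains the definitions, the main Theorem 1.3, and Theorem 1.4 on its optimality. These are proved in Sections 2 and 3 respectively. Section 4 gives applications to quantum states and channels.

**Notation.** We write $\mathcal P(E)$ for the Radon probability measures on $E$, and $A(C)$ for the real continuous affine functions on $C$. The conjugate exponent $p'$ is defined by $1/p'=1-1/p$. A *pseudo-distance* is allowed to vanish on pairs of distinct points.

## 1. Folded Wasserstein distances and main results

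Let $C$ be a compact convex subset of a real locally convex Hausdorff space, with more than one point. Its topology is called *natural*. Let $E=\operatorname{Ext}C$, let $d$ be a distance on $E$, and let $\Delta$ be the diameter of $(E,d)$. We always assume one of the following.

- **(H1)** $E$ is closed and $d$ is continuous on $E\times E$.
- **(H2)** $C$ is finite-dimensional and $d$ is bounded and Borel.

The set $C$ is *stable* if its midpoint map is open. This forces $E$ to be closed [12], so (H1) contains the setting of [3]. Under either hypothesis the barycenter map $r:\mathcal P(E)\to C$ is continuous and onto, and $\int a\,\mathrm d\mu=a(r(\mu))$ for $a\in A(C)$; see [13].

**Definition 1.1** ([3]). A *plan* from $x\in C$ to $y\in C$ is a measure $\pi\in\mathcal P(E\times E)$ whose marginals have barycenters $x$ and $y$. For $1\le p<\infty$, let
$$
d_{*p}(x,y)=\inf_\pi\Big(\int d^p\,\mathrm d\pi\Big)^{1/p},\qquad
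D_p(x,y)=\inf\sum_{j=1}^N d_{*p}(z_{j-1},z_j).
$$
The first infimum is over plans from $x$ to $y$. The second is over finite chains $x=z_0,z_1,\dots,z_N=y$ in $C$.

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. Then $\omega\circ d$ is a distance satisfying the same hypothesis, (H1) or (H2), as $d$. We write $D_1^\omega$ and $(\mathrm S_\omega)$ for $D_1$ and (S) with $\omega\circ d$ in place of $d$. For $p>1$ we set
$$
J_p(\omega)=\int_0^\Delta\Big(\frac t{\omega(t)}\Big)^{p'}\frac{\mathrm dt}t .
$$
Its finiteness depends only on the behavior of $\omega$ near $0$.

**Definition 1.2.** The class $\mathrm{HJ}_p$ consists of the curves $(a_t)_{0\le t\le1}$ in $A(C)$, Lipschitz for the uniform norm, such that
$$
a_t(e')-a_s(e)\le\frac{d(e,e')^p}{(t-s)^{p-1}}\qquad(0\le s<t\le1,\ \ e,e'\in E).\tag{1.1}
$$

For $p>1$, (1.1) is the integrated form of the Hamilton–Jacobi inequality $\partial_t\varphi+\frac1{p'}|\nabla\varphi|^{p'}\le0$ on $E$, with $\varphi=a/p$.

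**Theorem 1.3.** *Assume (H1) or (H2), and let $1\le p<\infty$.*

**(i)** *$D_p$ is a continuous pseudo-distance, nondecreasing in $p$, and $D_p\le d$ on $E\times E$. It is a distance if (S) holds. Whenever it is a distance, it induces the natural topology, and it is geodesic if $p=1$ or if $(E,d)$ is geodesic.*

**(ii)** *Suppose that $(E,d)$ is geodesic. Then $D_p$ is a distance if and only if (S) holds. Whether or not (S) holds, $D_p^p$ is jointly convex, and*
$$
D_p(x,y)^p=\sup_{a\in\mathrm{HJ}_p}\big(a_1(y)-a_0(x)\big),\tag{1.2}
$$
$$
D_p\le D_q\le4\,\Delta^{1-p/q}D_p^{p/q}\qquad(p<q<\infty),\tag{1.3}
$$
$$
D_p^p\le p\,(2p'\Delta)^{p-1}D_1\qquad(p>1).\tag{1.4}
$$

**(iii)** *Suppose that $\dim C=n<\infty$. Then $D_p$ is a distance if and only if (S) holds, and*
$$
D_p^p\le5^p\Delta^{p-1}n^{1/p'}D_1.\tag{1.5}
$$

**(iv)** *Let $p>1$, and let $\omega$ be a modulus with $J_p(\omega)<\infty$. Then*
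$$
D_p^p\le4\cdot5^p\Delta^{p-1}J_p(\omega)^{1/p'}D_1^\omega.\tag{1.6}
$$
*In particular, if $D_p$ is a distance, then $(\mathrm S_\omega)$ holds.*

**(v)** *If $d$ is the restriction of a continuous pseudo-distance on $C$ whose $p$-th power is jointly convex, then $D_p=d$ on $E\times E$. The converse holds if $p=1$ or if $(E,d)$ is geodesic.*

Parts (i) and (v) contain the main theorem of [3]. The next result shows that the estimates, and the distinction between cases, are optimal.

**Theorem 1.4.** *Let $1<p<\infty$.*

**(a)** *The constant $p(2p')^{p-1}$ in (1.4) cannot be lowered.*

**(b)** *There is $c_p>0$ such that, for every odd $n\ge3$, some $n$-dimensional polytope with $\Delta=1$ has two distinct vertices satisfying $D_p^p\ge c_p\,n^{1/p'}D_1$.*

*Moreover, each of the following occurs for some compact stable $C$ and some continuous $d$.*

**(c)** *Given a set $\Lambda\subset[1,\infty)$ that is empty or of the form $[p_0,\infty)$ or $(p_0,\infty)$, $D_q$ is a distance exactly when $q\in\Lambda$.*

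**(d)** *Given a modulus with $J_p(\omega)=\infty$, $D_p$ is a distance although $(\mathrm S_\omega)$ fails.*

**(e)** *Given a modulus with $\omega(t)/t\to\infty$ as $t\to0$, $(\mathrm S_\omega)$ holds although no $D_q$ is a distance.*

Thus, over the class of all $(C,d)$ and for $p>1$, condition $(\mathrm S_\omega)$ is *sufficient* for $D_p$ to be a distance exactly when $\omega(t)=O(t)$. It is *necessary* exactly when $J_p(\omega)<\infty$. No modulus has both properties.

**Remark 1.5.** In infinite dimension, closedness of $E$ cannot be dropped. Take a metrizable Choquet simplex with $E$ not closed, and restrict to $E$ a distance $d$ metrizing $C$. Each $z\in C$ has a unique representing measure $\mu_z\in\mathcal P(E)$, so $D_p(z,z')=W_p(\mu_z,\mu_{z'})$. If $e_k\in E$ tends to $z\notin E$, then $D_p(e_k,z)^p\to\int d(z,\cdot)^p\,\mathrm d\mu_z>0$. Hence $D_p$ is not continuous.

## 2. Estimates on $D_p$ and proof of Theorem 1.3

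Mixing plans shows that $d_{*p}^p$ is jointly convex. The function $d_{*p}$ is symmetric, vanishes on the diagonal, is at most $\Delta$, and is at most $d$ on $E\times E$. It is nondecreasing in $p$ by Jensen's inequality. Hence $D_p$ is a pseudo-distance with the same bounds and the same monotonicity. Mixing every point of a chain with a fixed $z\in C$ gives
$$
D_p\big((1-t)z+tx,\,(1-t)z+ty\big)\le t^{1/p}D_p(x,y)\qquad(0\le t\le1).\tag{2.1}
$$

A *flow* is a finite positive Radon measure $\gamma$ on $E\times E$. If its mass $T$ is positive, then $\gamma/T$ is a plan from some $u$ to some $v$, and we put $\partial\gamma=T(v-u)$. We also put $\partial0=0$. The map $\partial$ is additive and ignores mass on the diagonal. The formula
$$
\|\xi\|_d=\inf\Big\{\int d\,\mathrm d\gamma:\ \partial\gamma=\xi\Big\}
$$
defines a seminorm on the vector space $V=\mathbb R_+(C-C)$.

We shall use the Richter–Tchakaloff theorem [1]: given a finite positive measure and finitely many integrable functions, some finitely supported positive measure gives them the same integrals. Under (H2), the infima defining $d_{*p}$ and $\|\cdot\|_d$ may therefore be restricted to finitely supported measures.

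### 2.1. Reusing a small mass

**Lemma 2.1.** *Let $x,y,u_k,v_k\in C$ and $T_k\ge0$ satisfy $y-x=\sum_{k=1}^KT_k(v_k-u_k)$. Then, for all positive integers $N_1,\dots,N_K$,*
$$
D_p(x,y)\le2\Delta\Big(\sum_k\frac{T_k}{N_k}\Big)^{1/p}+\sum_kN_k^{1/p'}T_k^{1/p}D_p(u_k,v_k).\tag{2.2}
$$
*In particular, if $D_p(u,v)=0$ and $y-x\in\mathbb R(v-u)$, then $D_p(x,y)=0$.*

*Proof.* Put $\beta_k=T_k/N_k$ and $\beta=\sum_k\beta_k$. For $t\in[0,1]$ and $\alpha\in[0,1]^K$, consider the point
$$
Z(t,\alpha)=\frac1{1+\beta}\Big[(1-t)x+ty+\sum_k\beta_k\big(\alpha_ku_k+(1-\alpha_k)v_k\big)\Big]\in C.
$$
By (2.1), both $D_p(x,Z(0,0))$ and $D_p(Z(1,0),y)$ are at most $\Delta\beta^{1/p}$.

Start from $(t,\alpha)=(0,0)$. Let $t$ increase at speed $1$ and each $\alpha_k$ at speed $N_k$. The point $Z$ does not move, because $y-x-\sum_k\beta_kN_k(v_k-u_k)=0$.

Whenever a coordinate $\alpha_k$ reaches $1$, reset it to $0$, treating simultaneous resets one at a time. A reset replaces $u_k$ by $v_k$ with weight $\beta_k/(1+\beta)$. By (2.1), it moves $Z$ by at most $\beta_k^{1/p}D_p(u_k,v_k)$. The process ends at $(1,0)$, after exactly $N_k$ resets of each $\alpha_k$. The triangle inequality gives (2.2).

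For the last assertion, exchange $u$ and $v$ if necessary, take $K=1$, and let $N_1\to\infty$. ∎

**Proposition 2.2.** *Let $\gamma=\sum_k\gamma_k$ be a flow with $\partial\gamma=y-x$, the sum being finite or countable. Suppose that the flow $\gamma_k$ has mass $T_k$ and is carried by $\{d\le h_k\}$. If $w_k>0$ and $\sum_kw_k\le1$, then*
$$
D_p(x,y)^p\le5^p\Delta^{p-1}\sum_kT_kh_kw_k^{-1/p'}.\tag{2.3}
$$

*Proof.* Let $\Sigma$ be the last sum. If $\Sigma=0$ then $x=y$, so we may assume $0<\Sigma<\infty$. Put $\beta=\Sigma/\Delta$ and $G=\{k:T_k\ge\beta w_k\}$. Given $\varepsilon>0$, choose a finite $F\subset G$ with $\sum_{k\in G\setminus F}T_k\le\varepsilon$.

For $k\in F$, the measure $\gamma_k/T_k$ is a plan between two points at $D_p$-distance at most $h_k$. We assign to it the integer
$$
N_k=\lceil T_k/(\beta w_k)\rceil\le2T_k/(\beta w_k).
$$
We merge all the other $\gamma_k$ into one flow, of mass $T_*$, and assign to it the integer $1$. Then $T_*+\sum_{k\in F}T_k/N_k\le\beta+\varepsilon$, so Lemma 2.1 yields
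$$
D_p(x,y)\le3\Delta(\beta+\varepsilon)^{1/p}+2\beta^{-1/p'}\Sigma .
$$
As $\varepsilon\to0$, the right-hand side tends to $5\Delta\beta^{1/p}$. ∎

**Proposition 2.3.** *We have $D_1(x,y)=\|y-x\|_d$. If $\dim C=n<\infty$, then (1.5) holds.*

*Proof.* Adding the plans along a chain gives $\|y-x\|_d\le D_1(x,y)$. Conversely, let $\gamma$ have mass $T$ and $\partial\gamma=y-x$. Lemma 2.1 gives $D_1(x,y)\le2\Delta T/N+\int d\,\mathrm d\gamma$ for every $N$. This proves the identity.

In dimension $n$, hypothesis (H2) holds, so it suffices to consider flows $\gamma=\sum_kT_k\delta_{(e_k,e_k')}$ with finitely many atoms and $h_k=d(e_k,e_k')>0$. Suppose that $\sum_k\lambda_k(e_k'-e_k)=0$ with $\lambda\ne0$. Choose the sign of $\lambda$ so that $\sum_k\lambda_kh_k\ge0$; then some $\lambda_k$ is positive. Subtracting a suitable positive multiple of $\lambda$ from $(T_k)$ removes an atom, preserves $\partial\gamma$, and does not increase $\int d\,\mathrm d\gamma$. We may thus assume that there are at most $n$ atoms. Now apply (2.3) with $w_k=1/n$ and take the infimum over $\gamma$. ∎

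**Proposition 2.4.** *$D_p$ is continuous on $C\times C$, and*
$$
D_1(x,y)=\max\{a(y)-a(x):\ a\in A(C),\ a|_E\text{ is 1-Lipschitz for }d\}.\tag{2.4}
$$

*Proof.* Under (H1), the distance $d$ metrizes the compact space $E$, and $W_p$ metrizes the compact space $\mathcal P(E)$ [16, Theorem 6.9]. Its continuous Hausdorff image $C$ is therefore metrizable. So under either hypothesis it suffices, by the triangle inequality, to show that $z_k\to z$ implies $D_p(z_k,z)\to0$.

Under (H1), choose $\mu_k$ with $r(\mu_k)=z_k$. Every subsequence has a further subsequence converging to some $\mu$, and $r(\mu)=z$. Along it, $D_p(z_k,z)\le W_p(\mu_k,\mu)\to0$. Under (H2), use (1.5) and the continuity of seminorms in finite dimension.

If $a$ is admissible in (2.4), integrating against plans and summing along chains gives $a(y)-a(x)\le D_1(x,y)$. Conversely, the Hahn–Banach theorem provides a linear form $f$ on $V$ with $|f|\le\|\cdot\|_d$ and $f(y-x)=\|y-x\|_d$. The affine function $a(z)=f(z-x)$ is 1-Lipschitz for $D_1$. It is therefore continuous, and 1-Lipschitz for $d$ on $E$. ∎

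**Proposition 2.5.** *If $p>1$ and $J_p(\omega)<\infty$, then (1.6) holds.*

*Proof.* For $k\ge0$ put $h_k=2^{-k}\Delta$, and let $\Omega=\sum_k(h_k/\omega(h_k))^{p'}$. The interval $[h_k/2,h_k]$ contributes at least $(h_k/2)^{p'}\omega(h_k)^{-p'}$ to $J_p(\omega)$. Hence $\Omega\le2^{p'}J_p(\omega)$.

Let $\gamma$ be a flow with $\partial\gamma=y-x$ and no mass on the diagonal. Let $\gamma_k$ be its restriction to $\{h_k/2<d\le h_k\}$. On this set $\omega(h_k)\le2\,\omega\circ d$, by concavity. With $w_k=\Omega^{-1}(h_k/\omega(h_k))^{p'}$, we obtain
$$
\sum_kT_kh_kw_k^{-1/p'}=\Omega^{1/p'}\sum_kT_k\,\omega(h_k)\le4J_p(\omega)^{1/p'}\int\omega\circ d\ \mathrm d\gamma .
$$
We conclude by (2.3) and by Proposition 2.3 applied to $\omega\circ d$. ∎

### 2.2. Geodesic extreme boundaries

In this subsection $(E,d)$ is geodesic. For an integer $M\ge1$, the set
$$
\{(e_0,\dots,e_M)\in E^{M+1}:\ d(e_{i-1},e_i)=d(e_0,e_M)/M\text{ for all }i\}
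$$
projects onto $E\times E$ through $(e_0,e_M)$. Under (H1) it is compact, so every flow $\gamma$ lifts to a measure on it. Under (H2) we use only finitely supported flows, which lift trivially.

The images of the lift under the maps $(e_{i-1},e_i)$ are $M$ flows with the same mass as $\gamma$. Their consecutive marginals match, and all distances are divided by $M$. We call this operation *cutting $\gamma$ into $M$ pieces*.

**Lemma 2.6.** *Let $L>D_p(x,y)$. For all large $N$ there is a chain $x=z_0,\dots,z_N=y$ with $d_{*p}(z_{j-1},z_j)\le L/N$ for every $j$. Consequently, $D_p^p$ is jointly convex.*

*Proof.* Take a chain from $x$ to $y$ and plans $\pi_1,\dots,\pi_K$ along it, such that the numbers $\ell_k=\|d\|_{L^p(\pi_k)}$ have sum less than $L$. Cut $\pi_k$ into $\lfloor N\ell_k/L\rfloor+1$ pieces. Every resulting step has length at most $L/N$. For large $N$ there are at most $N$ steps, and we add constant steps to reach $N$.

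Now take such chains for two pairs of points, with bounds $L,L'$ and the same $N$. Mix them with weights $1-t$ and $t$. By convexity of $d_{*p}^p$, each step of the mixed chain has length at most $((1-t)L^p+tL'^p)^{1/p}/N$. Summing and optimizing over $L,L'$ proves the convexity of $D_p^p$. ∎

**Proposition 2.7.** *Inequality (1.4) holds.*

*Proof.* Let $x\ne y$, let $\partial\gamma=y-x$, and put $\varepsilon=\int d\,\mathrm d\gamma>0$. Given $h>0$, cut the part of $\gamma$ on which $\lceil d/h\rceil=M$ into $M$ pieces, for each $M\ge1$. Adding all the pieces gives a flow $\gamma_h$ carried by $\{d\le h\}$, with $\partial\gamma_h=y-x$. Its mass $T_h=\int\lceil d/h\rceil\,\mathrm d\gamma$ satisfies $hT_h\to\varepsilon$ as $h\to0$.

Fix $\beta>0$, and apply Lemma 2.1 with $K=1$ and $N=\lceil T_h/\beta\rceil$:
$$
D_p(x,y)\le2\Delta\beta^{1/p}+(hN)^{1/p'}(hT_h)^{1/p}\ \xrightarrow[h\to0]{}\ 2\Delta\beta^{1/p}+\varepsilon\beta^{-1/p'}.
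$$
The choice $\beta=(p-1)\varepsilon/(2\Delta)$ gives $D_p(x,y)^p\le p(2p'\Delta)^{p-1}\varepsilon$. Take the infimum over $\gamma$. ∎

**Proposition 2.8.** *The dual formula (1.2) holds.*

*Proof.* Let $a\in\mathrm{HJ}_p$. Integrating (1.1) against plans gives
$$
a_t(z')-a_s(z)\le\frac{d_{*p}(z,z')^p}{(t-s)^{p-1}}\qquad(s<t,\ \ z,z'\in C).\tag{2.5}
$$
Summing along a chain from Lemma 2.6, at the times $j/N$, we get $a_1(y)-a_0(x)\le L^p$. This proves one inequality.

For the other, write $\Phi=D_p^p$ and fix $\kappa<\Phi(x,y)$. Since $\Phi$ is convex and continuous, it has a strict continuous affine minorant exceeding $\kappa$ at $(x,y)$. We write this minorant as $c_1(z')-c_0(z)$, with $c_0,c_1\in A(C)$. Thus, for $(s,t)=(0,1)$,
$$
c_t(z')-c_s(z)<\frac{\Phi(z,z')}{(t-s)^{p-1}}\qquad(z,z'\in C).\tag{2.6}
$$

*Inserting a midpoint.* Suppose that $c_s,c_t\in A(C)$ satisfy (2.6), and put $\tau=(t-s)/2$. Define
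$$
\overline c(\zeta)=\min_{z\in C}\Big[c_s(z)+\frac{\Phi(z,\zeta)}{\tau^{p-1}}\Big],\qquad
\underline c(\zeta)=\max_{z'\in C}\Big[c_t(z')-\frac{\Phi(\zeta,z')}{\tau^{p-1}}\Big].
$$
Both functions are continuous. By joint convexity of $\Phi$, the first is convex and the second is concave. The triangle inequality gives $\Phi(z,z')\le2^{p-1}(\Phi(z,\zeta)+\Phi(\zeta,z'))$, so (2.6) implies $\underline c<\overline c$.

By Hahn–Banach separation there is $c_{s+\tau}\in A(C)$ with $\underline c<c_{s+\tau}<\overline c$. Then (2.6) holds for $(s,s+\tau)$ and for $(s+\tau,t)$.

*Passing to all times.* Iteration defines $c_t$ for every dyadic $t$, with (2.6) for consecutive times of each generation. Taking $z=z'$ shows that $c_t$ is nonincreasing in $t$.

Let $s<t$ be dyadic and $e,e'\in E$. Sum (2.6) along a constant-speed geodesic from $e$ to $e'$, at the times of a generation containing $s$ and $t$. Since $\Phi\le d^p$ on $E\times E$, this gives (1.1) for $c$ at dyadic times. For other $t$, put $c_t=\inf\{c_s: s\le t,\ s\text{ dyadic}\}$. Passing to the limit, $c$ satisfies (1.1) at all times.

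*Averaging.* For $0<\varepsilon<1$, set
$$
a_t=\frac{(1-\varepsilon)^{p-1}}\varepsilon\int_0^\varepsilon c_{(1-\varepsilon)t+s}\,\mathrm ds .
$$
By monotonicity, rounding the time down to a multiple of $2^{-k}$ changes the integral by at most $2^{-k}\|c_0-c_1\|_\infty$, uniformly on $C$. Hence $a_t\in A(C)$. The curve is Lipschitz because $c$ is bounded, and it satisfies (1.1). So $a\in\mathrm{HJ}_p$. By monotonicity again,
$$
a_1(y)-a_0(x)\ge(1-\varepsilon)^{p-1}\big(c_1(y)-c_0(x)\big)\ge(1-\varepsilon)^{p-1}\kappa .
$$
Let $\varepsilon\to0$ and $\kappa\to\Phi(x,y)$. ∎

**Proposition 2.9.** *The comparison (1.3) holds.*

*Proof.* Let $a\in\mathrm{HJ}_q$ with $a_1(y)\ge a_0(x)$, and put $M=4^{q-1}$. By (2.5), $a_t$ is nonincreasing in $t$, and
$$
a_1(y)-M\Delta^q\le a_t(z)\le a_0(x)+M\Delta^q\qquad(\tfrac14\le t\le\tfrac34,\ z\in C).
$$
So the oscillation of $a$ on $[\frac14,\frac34]\times C$ is at most $2M\Delta^q$. Define $b_t=4\int_{1/4}^{1/2}a_{s+t/4}\,\mathrm ds$ for $0\le t\le1$. Then $b_1(y)-b_0(x)\ge a_1(y)-a_0(x)$, and for $s<t$,
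$$
0\le b_s-b_t\le2M\Delta^q(t-s),\qquad b_t(e')-b_s(e)\le\frac{M\,d(e,e')^q}{(t-s)^{q-1}}.\tag{2.7}
$$

Write $h=d(e,e')$. We claim that
$$
b_t(e')-b_s(e)\le3M\Delta^{q-p}\frac{h^p}{(t-s)^{p-1}}.
$$
If $h\le\Delta(t-s)$, this follows from the second bound in (2.7). Otherwise, enlarge $[s,t]$ to an interval $[s',t']\subset[0,1]$ of length $h/\Delta$. The two bounds in (2.7) give
$$
b_t(e')-b_s(e)\le b_{t'}(e')-b_{s'}(e)+2M\Delta^{q-1}h\le3M\Delta^{q-1}h ,
$$
and the claim follows from $\Delta<h/(t-s)$.

Thus $b/(3M\Delta^{q-p})\in\mathrm{HJ}_p$. Applying (1.2) at both orders gives $D_q^q\le3\cdot4^{q-1}\Delta^{q-p}D_p^p$, which implies (1.3). ∎

### 2.3. Proof of Theorem 1.3

By (2.4), $D_1$ is a distance if and only if (S) holds. Likewise, $D_1^\omega$ is a distance if and only if $(\mathrm S_\omega)$ holds.

(i) The elementary properties were noted at the start of this section, and continuity is Proposition 2.4. Since $D_p\ge D_1$, condition (S) makes $D_p$ a distance. A continuous distance on a compact space induces its topology. For $p=1$, segments are geodesics by Proposition 2.3. If $d$ is geodesic, Lemma 2.6 provides approximate midpoints, and compactness provides exact ones. A complete metric space with midpoints is geodesic [5, Section 2.4].

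(ii)–(iv) Convexity and (1.2)–(1.6) are Lemma 2.6 and Propositions 2.3, 2.5 and 2.7–2.9. By (1.4), (1.5) and (1.6), $D_p$ vanishes wherever $D_1$, respectively $D_1^\omega$, vanishes. This gives the necessity statements.

(v) Let $\varrho$ be a continuous pseudo-distance extending $d$, with $\varrho^p$ jointly convex. Jensen's inequality gives $\varrho\le d_{*p}$, and the triangle inequality then gives $\varrho\le D_p$. Hence $D_p=d$ on $E\times E$. For the converse take $\varrho=D_p$, whose $p$-th power is convex by Proposition 2.3 or Lemma 2.6. ∎

## 3. Quotients of simplices and proof of Theorem 1.4

All the examples come from one construction. Take a compact metric space $(E,d)$ and a family of signed measures on $E$ of total mass zero, called *relations*. Let $A$ be the space of continuous functions annihilated by all the relations. Let $C$ be the image of $\mathcal P(E)$ under $\mu\mapsto\mu|_A$, in $A^*$ with its weak-$*$ topology.

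In each example, every nonzero measure in the annihilator $A^\perp$ has at least two negative atoms. Hence $\delta_e$ is the only probability measure with image $\delta_e|_A$, and this image is extreme in $C$. Conversely, the preimage of an extreme point is a closed face of $\mathcal P(E)$, so it contains a Dirac mass. We can therefore identify $E$ with $\operatorname{Ext}C$, the map $\mu\mapsto\mu|_A$ with $r$, and $A$ with $A(C)$. Hypothesis (H1) holds.

For $x,y\in E$, a *chain of plans* is a sequence $\pi_1,\dots,\pi_N\in\mathcal P(E\times E)$ whose marginals $\mu_j,\nu_j$ satisfy
$$
\mu_1=\delta_x,\qquad\nu_N=\delta_y,\qquad\mu_{j+1}-\nu_j\in A^\perp .
$$
We write $\ell_j=\|d\|_{L^p(\pi_j)}$ and $\ell=\sum_j\ell_j$, so that $D_p(x,y)=\inf\ell$. Telescoping gives
$$
\delta_y-\delta_x=\sum_j(\nu_j-\mu_j)+\sigma,\qquad\sigma\in A^\perp.\tag{3.1}
$$

### 3.1. The best constant

*Proof of Theorem 1.4(a).* Let $E=[0,1]$ with its usual distance. Fix $0<\eta<1/2$ and $\varepsilon>0$, and impose the single relation
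$$
\rho=\delta_\eta-\delta_0-\frac\varepsilon\eta(\delta_1-\delta_{1-\eta}).
$$
Then $A^\perp=\mathbb R\rho$. Let $x$ and $y$ be the extreme points $0$ and $\eta$. Proposition 2.3 gives $D_1(x,y)\le\varepsilon$.

Decompose the identity of $[0,1]$ as $g+k+f$, where $g(e)=\min(e,\eta)$ and $f(e)=(e-1+\eta)_+$. All three functions are nondecreasing.

Consider a chain of plans, with $\sigma=s\rho$ in (3.1). The measures $\nu_j$ and $\mu_{j+1}$ can be coupled so that mass moves only within $\{0,\eta\}$ or within $\{1-\eta,1\}$. Gluing these couplings with the plans gives random variables $X_1,Y_1,\dots,X_N,Y_N$ such that $(X_j,Y_j)$ has law $\pi_j$ and $k(X_{j+1})=k(Y_j)$. Put
$$
L=\sum_j|Y_j-X_j|,\qquad G=\sum_j|f(Y_j)-f(X_j)|.
$$
By Minkowski's inequality, $\mathbb E L^p\le\ell^p$. Testing (3.1) against $g$ gives $s\ge1-\ell/\eta$. Testing it against $f$ gives $\mathbb EG\ge s\varepsilon$.

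On the event $\{G>0\}$, the value of $k$ starts at $0$, reaches $1-2\eta$, and returns to $0$. Hence $L\ge B+G$ on this event, where $B=2(1-2\eta)$. Since $\min_{t>0}(B+t)^p/t=p(p'B)^{p-1}$, we obtain
$$
\ell^p\ge p(p'B)^{p-1}\,\varepsilon\,(1-\ell/\eta).
$$
The same inequality holds with $D_p(x,y)$ in place of $\ell$.

Suppose that $D_p^p\le cD_1$ in all these examples. Then $c\ge p(p'B)^{p-1}\big(1-(c\varepsilon)^{1/p}/\eta\big)$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $c\ge p(2p')^{p-1}$. ∎

### 3.2. Relations involving many scales

The index $m$ ranges over either $\{1\}$ or all positive integers. Put $\eta_m=2^{1-m}$ and $\Gamma_m=2^{m^2}$. For each $m$, choose:

- a nonempty finite set $I_m\subset\{0,1,2,\dots\}$;
- weights $w_{m,i}>0$, for $i\in I_m$, with sum $1$;
- lengths $h_{m,i}\in(0,\eta_m]$, for $i\in I_m$.

The space $E$ consists of three points $o,x,y$ and of disjoint *blocks* $B_m=\{u_{m,i},v_{m,i}:i\in I_m\}$. Give height $0$ to $o$, height $1$ to $x$ and $y$, and height $\eta_m$ to the points of $B_m$. Set $d(u_{m,i},v_{m,i})=h_{m,i}$. For any other two distinct points, let $d$ be the larger of their heights.

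This is a compact ultrametric space of diameter $1$, in which every point other than $o$ is isolated. The relations are
$$
\rho_m=\delta_y-\delta_x-\sum_{i\in I_m}t_{m,i}(\delta_{v_{m,i}}-\delta_{u_{m,i}}),\qquad t_{m,i}=\Gamma_m2^iw_{m,i}.
$$
Thus $y-x=\sum_it_{m,i}(v_{m,i}-u_{m,i})$ in $A^*$, for every $m$.

**Lemma 3.1.** *The space $A^\perp$ consists of the series $\sum_ms_m\rho_m$ that converge absolutely in total variation. The set $C$ is stable. If no $d$-Lipschitz function in $A$ separates $z$ from $z'$, then $z'-z\in\mathbb R(y-x)$. Finally, $D_q$ is a distance if and only if $D_q(x,y)>0$.*

*Proof.* Let $\sigma$ be a signed measure annihilating the Lipschitz functions in $A$. A function supported in $B_m$ is Lipschitz, and it belongs to $A$ as soon as $\rho_m$ annihilates it. Hence $\sigma=s_m\rho_m$ on $B_m$, for some $s_m\in\mathbb R$. At least half of the total variation of $\rho_m$ lies in $B_m$, so $\sum_ms_m\rho_m$ converges absolutely.

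The difference $\sigma-\sum_ms_m\rho_m$ is carried by $\{o,x,y\}$, and annihilates $1$ and $\mathbf 1_{\{x,y\}}$. It is therefore a multiple of $\delta_y-\delta_x$. This proves the third assertion.

Consider the function equal to $1$ at $y$, to $(\sum_it_{m,i})^{-1}$ at the points $v_{m,i}$ of $B_m$, and to $0$ elsewhere. It is continuous because $\sum_it_{m,i}\ge\Gamma_m$, and it belongs to $A$. So the above multiple vanishes when $\sigma\in A^\perp$, which proves the first assertion.

A nonzero element of $A^\perp$ has a negative atom in each block with $s_m\neq0$. If there is only one such block, it has another negative atom at $x$ or $y$. The identification of $E$ with $\operatorname{Ext}C$ is thus justified.

If $D_q(z,z')=0$ with $z\ne z'$, then $D_1(z,z')=0$. By (2.4) and the third assertion, $y-x\in\mathbb R(z'-z)$. Lemma 2.1 then gives $D_q(x,y)=0$. This proves the last assertion.

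For stability, it suffices to show that $r$ is open. Indeed, $\mathcal P(E)$ is stable [10, Theorem 1], and $\frac12(O+O')=r\big(\frac12(r^{-1}O+r^{-1}O')\big)$ for $O,O'\subset C$.

Let $U\subset\mathcal P(E)$ be open, let $\nu\in U$, and let $z_k\to r(\nu)$. Since $C$ is metrizable, we need only find $k$ with $z_k\in r(U)$. Passing to a subsequence, take lifts $\mu_k$ of $z_k$ converging to some $\mu$. Then $\sigma=\nu-\mu$ has the form $\sum_ms_m\rho_m$.

For $0<\lambda<1$, choose numbers $\lambda_m\in[0,1)$, all but finitely many zero, such that $\sum_m\lambda_ms_m^\pm=\lambda\sum_ms_m^\pm$ for both signs. Put $\sigma_\lambda=\sum_m\lambda_ms_m\rho_m$. At each point of $E$, the mass of $\sigma_\lambda$ is that of $\sigma$ multiplied by a number in $[0,1)$. Hence $\mu+\sigma_\lambda$ is a probability measure, with positive mass at every negative atom of $\sigma_\lambda$.

Moreover, $(1-\lambda_m)|s_m|\le(1-\lambda)\sum_l|s_l|$. By dominated convergence, $\sigma_\lambda\to\sigma$ in total variation as $\lambda\to1$. Fix $\lambda$ with $\mu+\sigma_\lambda\in U$. The measure $\sigma_\lambda$ is carried by finitely many isolated points, at which the masses of $\mu_k$ converge to those of $\mu$. For large $k$, therefore, $\mu_k+\sigma_\lambda$ is a probability measure in $U$ with barycenter $z_k$. ∎

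The next estimate expresses that transports at different scales cannot be carried out efficiently in the same steps of a chain.

**Lemma 3.2.** *Let $p>1$ and $\theta>0$. Suppose that*
$$
2^ih_{m,i}\ge\theta\,w_{m,i}^{1/p'}\qquad\text{for all }m\text{ and all }i\in I_m.\tag{3.2}
$$
*Then $D_p(x,y)\ge c(p,\theta)>0$, with a constant depending only on $p$ and $\theta$.*

*Proof.* It suffices to bound $\ell$ from below for chains of plans with $\ell^p\le1/2$. Write $\sigma=\sum_ms_m\rho_m$ in (3.1).

*Choosing a block.* The point $y$ is at distance $1$ from all other points, so $\sum_j(\nu_j-\mu_j)(\{y\})\le\sum_j\ell_j^p\le1/2$. Evaluating (3.1) at $y$ gives $\sum_ms_m\ge1/2$. Fix $m$ with $s_m\ge2^{-m-1}$, and omit it from double indices.

*Mass available at each pair.* Let $Q_i=\{u_i,v_i\}$, and let $M_i=\sum_j\pi_j((E\setminus Q_i)\times Q_i)$ be the total mass entering $Q_i$. This mass travels at least $\eta_m$, so
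$$
\sum_iM_i\le\ell^p\eta_m^{-p}.\tag{3.3}
$$
Every element of $A^\perp$ gives mass zero to $Q_i$, and $\mu_1(Q_i)=0$. Hence $\mu_j(Q_i)\le M_i$ for all $j$. It follows that
$$
\pi_j(\{(u_i,v_i)\})\le\min(M_i,\ \ell_j^ph_i^{-p}).
$$
Evaluating (3.1) at $v_i$ now yields
$$
s_mt_i\le M_i+\sum_j\min(M_i,\ \ell_j^ph_i^{-p}).\tag{3.4}
$$

*Sharing the length among the scales.* Let $\ell_1^*\ge\ell_2^*\ge\cdots$ be the numbers $\ell_j$ in decreasing order, followed by zeros. Put
$$
R_i=2^{i/p'}\Big(\sum_{j\ge2^i}(\ell_j^*)^p\Big)^{1/p}.
$$
Grouping the terms dyadically gives $R_i\le\sum_{l\ge i}2^{-(l-i)/p'}\,2^l\ell^*_{2^l}$. Since $\sum_l2^l\ell_{2^l}^*\le2\ell$, we obtain
$$
\sum_iR_i\le\kappa\ell,\qquad\kappa=\frac2{1-2^{-1/p'}}.\tag{3.5}
$$
In (3.4), use the bound $M_i$ for the $2^i-1$ longest steps, and the other bound for the remaining steps. After division by $2^i$, this gives
$$
s_m\Gamma_mw_i\le M_i+\Big(\frac{R_i}{2^ih_i}\Big)^p.\tag{3.6}
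$$

*Conclusion.* In particular $\ell>0$. By (3.3) and (3.5), the numbers $M_i\eta_m^p/\ell^p+R_i/(\kappa\ell)$ have sum at most $2$. One of them is therefore at most $2w_i$. For this index, (3.6) and (3.2) give
$$
2^{m^2-m-1}\le s_m\Gamma_m\le\ell^p\Big(2^{1+(m-1)p}+(2\kappa/\theta)^p\Big).
$$
The resulting lower bound on $\ell^p$ is positive for every $m$ and tends to infinity with $m$. Its infimum over $m$ is thus positive. ∎

### 3.3. End of the proof of Theorem 1.4

For (b) and (c), take
$$
I_m=\{0,\dots,K_m-1\},\qquad w_{m,i}=1/K_m,\qquad h_{m,i}=2^{-i}\varepsilon_m,
$$
with $0<\varepsilon_m\le\eta_m$. Proposition 2.2, applied to the flow $\sum_it_{m,i}\delta_{(u_{m,i},v_{m,i})}$, gives
$$
D_q(x,y)^q\le5^q\,\inf_m\Gamma_m\varepsilon_mK_m^{1/q'}.\tag{3.7}
$$
In the other direction, Lemma 3.2 applies at an order $q>1$ as soon as
$$
\inf_m\varepsilon_mK_m^{1/q'}>0.\tag{3.8}
$$

**(b)** Use a single block, with $K_1=K$ and $\varepsilon_1=K^{-1/p'}$. There are $2K+3$ points and one relation, so $C$ is a polytope of dimension $n=2K+1$. Lemma 3.2 gives $D_p(x,y)\ge c(p,1)$, whereas (3.7) gives $D_1(x,y)\le10K^{-1/p'}$.

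**(c)** A segment gives $\Lambda=[1,\infty)$. In the other cases take all $m\ge1$, and put $K_m=2^{m^4}$ and $\alpha=1-1/p_0$. The empty set corresponds to $(p_0,\infty)$ with $p_0=\infty$. Set
$$
\varepsilon_m=\begin{cases}\min(\eta_m,K_m^{-\alpha})&\text{if }\Lambda=[p_0,\infty),\ 1<p_0<\infty,\\[2pt]
\Gamma_m^{-2}K_m^{-\alpha}&\text{if }\Lambda=(p_0,\infty),\ 1\le p_0\le\infty.\end{cases}
$$
Every positive power of $K_m$ grows faster than every power of $\Gamma_m$. Hence (3.8) holds for $q\in\Lambda$, and the right-hand side of (3.7) vanishes for $q\notin\Lambda$. Lemma 3.1 concludes.

**(d)** Put $g_k=\omega^{-1}(2^{-k})$. The interval $[g_{k+1},g_k]$ contributes at most $(2^{k+1}g_k)^{p'}$ to $J_p(\omega)$. Therefore $\sum_k(2^kg_k)^{p'}=\infty$.

Set $h_{m,i}=g_{i+2m^2}$. For each $m\ge1$, choose a finite set $I_m$ on which $h_{m,i}\le\eta_m$, and such that $\sum_{i\in I_m}(2^ih_{m,i})^{p'}\ge1$. Take $w_{m,i}$ proportional to $(2^ih_{m,i})^{p'}$. Then (3.2) holds with $\theta=1$, so $D_p$ is a distance. On the other hand,
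$$
D_1^\omega(x,y)\le\sum_it_{m,i}\,\omega(h_{m,i})=\Gamma_m2^{-2m^2}\longrightarrow0 .
$$
Hence $(\mathrm S_\omega)$ fails.

**(e)** Take $I_m=\{i_m\}$ for all $m\geq1$, so that $t_m=\Gamma_m2^{i_m}$, and set $h_m=\omega^{-1}(1/t_m)$. Choose $i_m$ so large that $h_m\le\eta_m$. Then $t_mh_m=h_m/\omega(h_m)\to0$, and Proposition 2.2 gives $D_q(x,y)=0$ for every $q$.

The function $\mathbf 1_{\{y\}}+\sum_m\omega(h_m)\mathbf 1_{\{v_m\}}$ belongs to $A$ and separates $x$ from $y$. It is Lipschitz for $\omega\circ d$, because $v_m$ is at distance at least $h_m$ from every other point. By concavity of $\omega$, all $d$-Lipschitz functions are also Lipschitz for $\omega\circ d$. The third assertion of Lemma 3.1 now gives $(\mathrm S_\omega)$. ∎

## 4. Applications to quantum structures

### 4.1. States and channels

In finite dimension, separation can be read directly on $d$.

**Corollary 4.1.** *Assume (H2), and fix $p\in[1,\infty)$ and a norm $\|\cdot\|$. Then $D_p$ is a distance if and only if there is $c>0$ with $d(e,e')\ge c\|e-e'\|$ for all $e,e'\in E$.*

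*Proof.* The affine functions that are $d$-Lipschitz on $E$ form a subspace of $A(C)$ containing the constants. In finite dimension, such a subspace separates points exactly when it is all of $A(C)$. This means that all coordinate functions are $d$-Lipschitz, which is the stated condition. Apply Theorem 1.3(iii). ∎

For density matrices, domination of a norm, which is assumed in [3, Theorem 3.5], is therefore necessary at each order.

It is also necessary for the triangle inequality of the Beatty–Stilck França cost $d_{*p}$, when $d$ is continuous. Indeed, optimal plans then exist by compactness, so $d_{*p}$ separates points. If it satisfies the triangle inequality, it equals $D_p$, and Corollary 4.1 applies.

Hypothesis (H2) also covers the quantum channels between two matrix algebras, whose extreme points need not form a closed set. For instance, let $d$ be the diamond-norm distance between extreme channels. By Theorem 1.3, every $D_p$ is a distance on all channels, induces the usual topology, and extends $d$.

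### 4.2. The Fubini–Study distance

For the distance $d(P_\psi,P_\phi)=\arccos|\langle\psi|\phi\rangle|$ between pure states, [3, Corollary 3.6] gives $D_p\le d$. We can now decide when equality holds. The proof uses the root fidelity, which Tóth and Pitrik [15] identified as the concave roof of the overlap $|\langle\psi|\phi\rangle|$.

**Corollary 4.2.** *On the density matrices over $\mathbb C^n$, $n\ge2$, $D_p$ extends the Fubini–Study distance if and only if $p\ge2$.*

*Proof.* The root fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is continuous and jointly concave, and $\arccos F$ is a distance extending $d$ [9, Section 9.2.2]. The function $\arccos^2$ is decreasing and convex on $[0,1]$, since its derivative at $\cos\vartheta$ is $-2\vartheta/\sin\vartheta$. Hence $(\arccos F)^p$ is jointly convex for $p\ge2$, and Theorem 1.3(v) applies.

Now let $p<2$, and let $P_\vartheta$ be the projector on $\cos\vartheta\,|0\rangle+\sin\vartheta\,|1\rangle$. For small $\vartheta>0$, consider
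$$
\rho=\cos^2\!\vartheta\,P_0+\sin^2\!\vartheta\,P_{\pi/2}=\tfrac12(P_\vartheta+P_{-\vartheta}).
$$
The first decomposition gives $D_p(P_0,\rho)\le\frac\pi2\vartheta^{2/p}$. The second gives $D_p(\rho,P_{\pi/2})\le\frac\pi2-\vartheta$. Since $2/p>1$, the sum is less than $\frac\pi2=d(P_0,P_{\pi/2})$ for small $\vartheta$. ∎

## References

[1] C. Bayer and J. Teichmann, *The proof of Tchakaloff's theorem*, Proc. Amer. Math. Soc. 134 (2006), 3035–3040.

[2] E. Beatty and D. Stilck França, *Order $p$ quantum Wasserstein distances from couplings*, Ann. Henri Poincaré 27 (2026), 787–845.

[3] T. Borsoni, *Metric convex extensions and optimal transport on classical and quantum structures*, arXiv:2512.01722 (version with this title).

[4] T. Borsoni, *Convex extensions and optimal transport*, arXiv:2512.01722 (revision of December 2026).

[5] D. Burago, Y. Burago and S. Ivanov, *A Course in Metric Geometry*, American Mathematical Society, 2001.

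[6] V. Capraro and T. Fritz, *On the axiomatization of convex subsets of Banach spaces*, arXiv:1105.1270.

[7] M. Erbar, J. Maas and M. Wirth, *On the geometry of geodesics in discrete optimal transport*, Calc. Var. Partial Differential Equations 58 (2019), 19.

[8] T. Miller, *Metricity of separable quantum optimal transport with the Hilbert–Schmidt cost*, arXiv:2609.03769.

[9] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information*, Cambridge University Press, 2000.

[10] R. C. O'Brien, *On the openness of the barycentre map*, Math. Ann. 223 (1976), 207–212.

[11] F. Otto and C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal. 173 (2000), 361–400.

[12] S. Papadopoulou, *On the geometry of stable compact convex sets*, Math. Ann. 229 (1977), 193–200.

[13] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

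[14] M. A. Rieffel, *Metrics on state spaces*, Doc. Math. 4 (1999), 559–600.

[15] G. Tóth and J. Pitrik, *Quantum Wasserstein distance and its relation to several types of fidelities*, arXiv:2506.14523.

[16] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[17] M. Wirth, *A dual formula for the noncommutative transport distance*, arXiv:2104.11923.
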